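\documentclass{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}

\begin{document}

\title[Incremental forward completeness and coordinates]{Incremental forward completeness\\ under changes of coordinates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Incremental forward completeness ($\delta$-FC) is the growth bound under which Zamani, Pola, Mazo and Tabuada construct symbolic models on a uniform lattice. The bound depends on the coordinates, and we ask whether it can always be obtained by choosing them well. For control systems on $\R^n$ with a compact input set, complete in both time directions, the answer is yes if and only if $n=1$. For each $n\ge2$ we construct a system without inputs that no homeomorphism makes $\delta$-FC. It is locally Lipschitz for $n=2$. For $n\ge3$ it is smooth and volume preserving, with only periodic and constant trajectories. In contrast, every system in the class embeds into a $\delta$-FC system with one more state. For a class of hardening springs $\ddot q+g(q)=u$, $|u|\le1$, we show that suitable coordinates exist exactly when $g(q)=O(q\log^2q)$. In particular, the forced Duffing oscillator has none.
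\end{abstract}

\maketitle

\section{Introduction}
A symbolic model replaces a control system by a transition graph on which controllers can be computed. Zamani, Pola, Mazo and Tabuada \cite{ZPMT} showed that such a graph can be built on a uniform lattice without any form of stability. Their hypothesis, incremental forward completeness ($\delta$-FC), bounds the divergence of two trajectories uniformly over the state space. It supplies a single radius within which all successors of a lattice point are placed.

Forward completeness does not depend on the coordinates, whereas $\delta$-FC does. When a system fails to be $\delta$-FC, the fault may therefore lie with the lattice, and a curvilinear lattice might work. This paper asks whether that is always so.

Earlier results suggest a positive answer. Forward completeness is equivalent to the existence of a proper function growing at most exponentially along trajectories \cite{AS}; see \cite{Mir,BM} for recent extensions. Gr\"une, Sontag and Wirth \cite{GSW}, whose point of view we follow, proved that for $n\ne4,5$ a change of variables turns uniform global asymptotic stability into exponential stability. Sakai and Wong \cite{SW} studied when a homeomorphism is conjugate to one that is uniformly continuous together with its inverse, and showed that this always holds on the line. For incremental stability, the dependence on coordinates has been avoided by allowing an arbitrary metric \cite{ZT,ZWM}. Moreover, the usual obstructions do not apply. Homeomorphisms do not preserve eigenvalues. Short periods rule out a global Lipschitz bound on the vector field \cite{Yorke}, but Section \ref{sec:spring} shows that they are compatible with $\delta$-FC.

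The answer is nevertheless negative. For systems with a compact input set that are complete in both time directions, we establish the following.

\emph{Every scalar system is $\delta$-FC in suitable smooth coordinates. In each dimension $n\ge2$ there is a system without inputs, smooth if $n\ge3$, that is not $\delta$-FC in any continuous coordinates. Every system on $\R^n$ embeds smoothly into a $\delta$-FC system on $\R^{n+1}$.}

The negative result extends to the symbolic models themselves. In any given coordinates, and for almost every sampling time, our examples have no lattice model with a bounded number of successors. For $n\ge3$ the obstruction is the linking of periodic orbits. We are not aware of an earlier obstruction to $\delta$-FC that is independent of the coordinates.

The phenomenon also occurs in mechanics. For a class of forced hardening springs with restoring force $g$, the physical coordinates work exactly when $g(q)=O(q)$, and some coordinates work exactly when $g(q)=O(q\log^2q)$.

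\section{Control Systems and Changes of Coordinates}

\subsection{Notation}
We write $|x|$ for the Euclidean norm, $[x,y]$ for the segment joining two points, and $\mathcal B_\varepsilon(x)$ for the closed ball of the infinity norm. We set $\T=\R/2\pi\Z$. Smooth means $C^\infty$, and period means least period. The class $\mathcal K_\infty$ consists of the increasing homeomorphisms of $[0,\infty)$.

For $K\ge1$, a map $F:\R^n\to\R^n$ is \emph{$K$-coarsely Lipschitz} if
\[
|F(x)-F(y)|\le K(|x-y|+1)\qquad\text{for all }x,y.
\]
A composition of $j$ such maps is $(2K)^j$-coarsely Lipschitz. If $|F(x)-F(y)|$ is bounded over the pairs with $|x-y|\le\theta$, for one $\theta>0$, then $F$ is coarsely Lipschitz. This standard fact follows by subdividing $[x,y]$.

\subsection{Control systems}
A \emph{control system} $\Sigma$ is an equation $\dot x=f(x,u)$ with $x\in\R^n$ and $u$ in a compact set $\mathsf U\subset\R^m$. The map $f$ is continuous, and locally Lipschitz in $x$ uniformly in $u$. Inputs are measurable functions $\upsilon$ with values in $\mathsf U$, and $\xi_{x\upsilon}$ is the trajectory starting at $x$. Our negative results use only constant inputs, so they also hold for the input classes of \cite{ZPMT}. If $f$ does not depend on $u$, we call $\Sigma$ \emph{input-free} and denote its flow by $\phi_t$.

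We call $\Sigma$ \emph{complete} if every trajectory is defined on all of $\R$. For a forward complete system, the states reachable from a compact set in bounded time form a bounded set \cite[Section 5]{LSW}. We apply this to $f$ and $-f$. Thus, for a complete system, all trajectory segments of duration at most one that meet a given compact set lie in a common compact set.

\subsection{Incremental forward completeness in arbitrary coordinates}

\begin{definition}
Let $h$ be a homeomorphism of $\R^n$. A forward complete system $\Sigma$ is \emph{$\delta$-FC in the coordinates $h$} if there are continuous functions $\beta,\gamma:[0,\infty)^2\to[0,\infty)$, with $\beta(\cdot,t),\gamma(\cdot,t)\in\mathcal K_\infty$ for $t>0$, such that
\begin{equation}\label{dfc}
|h(\xi_{x\upsilon}(t))-h(\xi_{x'\upsilon'}(t))|\le\beta(|h(x)-h(x')|,t)+\gamma(\|\upsilon-\upsilon'\|_\infty,t)
\end{equation}
for all $x,x',\upsilon,\upsilon'$ and $t\ge0$. The coordinates are \emph{smooth} if $h$ is a smooth diffeomorphism.
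\end{definition}

For $h=\mathrm{id}$ this is the definition in \cite{ZPMT}, since the choice of norm affects only $\beta$ and $\gamma$. For smooth coordinates it says that the transformed system is $\delta$-FC. For an input-free system we put $\phi^h_t=h\circ\phi_t\circ h^{-1}$. Inequality \eqref{dfc} then makes every $\phi_t^h$, $t\ge0$, coarsely Lipschitz.

We need one necessary and one sufficient condition.

\begin{lemma}\label{lem:nec}
If $\Sigma$ is $\delta$-FC in the coordinates $h$, there is $L\ge1$ such that
\begin{equation}\label{affine}
|h(\xi_{x\upsilon}(t))-h(\xi_{x'\upsilon'}(t))|\le L(|h(x)-h(x')|+1)
\end{equation}
for all $x,x',\upsilon,\upsilon'$ and $t\in[0,1]$.
\end{lemma}

\begin{proof}
Divide $[h(x),h(x')]$ into at most $|h(x)-h(x')|+1$ pieces of length at most one. Apply \eqref{dfc} to each piece with the input $\upsilon$, and once more to change the input. This gives \eqref{affine} with $L=1+\max_{t\le1}\beta(1,t)+\max_{t\le1}\gamma(\operatorname{diam}\mathsf U,t)$.
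\end{proof}

\begin{lemma}\label{lem:suf}
Let $\Sigma$ be complete, let $h$ be a smooth diffeomorphism, and let $L>0$. Suppose that for every $\epsilon>0$ there is a compact set $Q$ such that
\begin{equation}\label{asym}
|h(\xi_{x\upsilon}(t))-h(\xi_{x'\upsilon'}(t))|\le L|h(x)-h(x')|+\epsilon
\end{equation}
for all $x,x'\notin Q$, all $\upsilon,\upsilon'$ and all $t\in[0,1]$. Then $\Sigma$ is $\delta$-FC in the coordinates $h$.
\end{lemma}

\begin{proof}
The transformed system is a complete control system, so we may assume $h=\mathrm{id}$. Let $E(r,s,t)$ be the supremum of $|\xi_{x\upsilon}(t')-\xi_{x'\upsilon'}(t')|$ over $|x-x'|\le r$, $\|\upsilon-\upsilon'\|_\infty\le s$ and $0\le t'\le t$. It is nondecreasing in each variable.

Two points at distance at most $r$ are both outside $Q$, or both in its closed $r$-neighborhood. In the first case \eqref{asym} applies. In the second, their trajectories stay in a fixed compact set up to time one. There $f$ is Lipschitz in $x$ and uniformly continuous in $u$, and Gronwall's inequality applies. Hence $E(r,s,1)<\infty$, and $\limsup_{r,s\to0}E(r,s,1)\le\epsilon$ for every $\epsilon>0$. Since
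\[
E(r,s,t+1)\le E(E(r,s,t),s,1),
\]
each $E(\cdot,\cdot,t)$ is finite and tends to zero at $(0,0)$. Put
\[
\beta(r,t)=r+\int_1^2\!\!\int_0^1E(\lambda r,0,t+\sigma)\,d\sigma\,d\lambda ,
\]
and define $\gamma$ in the same way from $E(0,\cdot,\cdot)$. These functions are continuous and of class $\mathcal K_\infty$ in the first variable. They dominate $E(\cdot,0,\cdot)$ and $E(0,\cdot,\cdot)$, so the triangle inequality gives \eqref{dfc}.
\end{proof}

\section{Symbolic Models on Curvilinear Lattices}
This section identifies the part of $\delta$-FC on which the lattice construction depends. We need it only for input-free systems.

\begin{definition}
Let $\Sigma$ be complete and input-free, let $h$ be a homeomorphism, and let $\tau>0$ and $0<\eta\le\varepsilon$. A \emph{lattice model} assigns to each $q\in\eta\Z^n$ a set $\mathbf{Post}(q)\subseteq\eta\Z^n$ such that
\[
\phi^h_\tau(\mathcal B_\varepsilon(q))\subseteq\bigcup_{q'\in\mathbf{Post}(q)}\mathcal B_\varepsilon(q').
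\]
It has \emph{bounded branching} if the cardinality of $\mathbf{Post}(q)$ is bounded over $q$.
\end{definition}

The inclusion says that $h(x)\in\mathcal B_\varepsilon(q)$ defines a simulation relation from the sampled system to the model. This is the relation used in \cite[Theorem 4.1]{ZPMT}, and the model constructed there has bounded branching.

\begin{proposition}\label{prop:lattice}
For any $0<\eta\le\varepsilon$, a lattice model with bounded branching exists if and only if $\phi_\tau^h$ is coarsely Lipschitz.
\end{proposition}

\begin{proof}
If $\phi^h_\tau$ is coarsely Lipschitz, the sets $\phi^h_\tau(\mathcal B_\varepsilon(q))$ have bounded diameter. Take as successors of $q$ the lattice points whose balls meet this set. Conversely, suppose that no point has more than $B$ successors. The connected set $\phi^h_\tau(\mathcal B_\varepsilon(q))$ is covered by $B$ closed balls, so its diameter in the infinity norm is at most $2\varepsilon B$. Any two points at distance at most $\varepsilon/2$ lie in a common $\mathcal B_\varepsilon(q)$. Hence $\phi^h_\tau$ is coarsely Lipschitz.
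\end{proof}

\section{Systems that are $\delta$-FC in No Coordinates}
We now come to the main result.

\begin{theorem}\label{thm:main}
For every $n\ge2$ there is a complete input-free system on $\R^n$ that is not $\delta$-FC in any coordinates. More precisely:
\begin{itemize}
\item[(i)] There is a locally Lipschitz vector field on $\R^2$, with bounded trajectories, such that $\phi_\tau^h$ is not coarsely Lipschitz for any homeomorphism $h$ and any $\tau>0$.
\item[(ii)] For $n\ge3$ there is a smooth divergence-free vector field on $\R^n$, whose trajectories are all periodic or constant, with the following property. For every homeomorphism $h$, the set of $\tau>0$ for which $\phi^h_\tau$ is coarsely Lipschitz has Lebesgue measure zero.
\end{itemize}
\end{theorem}

By Proposition \ref{prop:lattice}, in any given coordinates these systems have no lattice model with bounded branching, at any precision. This holds for every sampling time in case (i) and for almost every sampling time in case (ii).

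\subsection{The plane}
A planar bi-Lipschitz map can twist an annulus only in proportion to the logarithm of the ratio of its radii. This principle goes back to John \cite{John}. We need a coarse version for annuli of arbitrary shape.

\begin{lemma}\label{lem:twist}
Let $\Phi_t$ be a continuous flow on $\R^2$ fixing $0$, and let $\Phi_T$ be $K$-coarsely Lipschitz. Let $\Gamma$ be a periodic orbit enclosing $0$, and $\Gamma'$ a periodic orbit enclosing $\Gamma$. Suppose that their periods are $T/j$ and $T/j'$ for positive integers $j\ne j'$. Let $\rho,\rho'$ be their distances from $0$. If $\rho\ge2(K+1)$, then
\[
\rho'\ge\Big(1+\frac1{2(K+1)}\Big)\rho .
\]
\end{lemma}

\begin{proof}
Choose $x'\in\Gamma'$ with $|x'|=\rho'$, and $x\in[0,x']\cap\Gamma$. Then $|x-x'|\le\rho'-\rho$. For $y\ne0$ let $\Delta(y)$ be the total angle swept about $0$ by $\Phi_t(y)$, $0\le t\le T$. This function is continuous. A Jordan curve has winding number $\pm1$ about an interior point, so $\Delta(x)=\pm2\pi j$ and $\Delta(x')=\pm2\pi j'$. Hence $\Delta(y)$ is an odd multiple of $\pi$ for some $y\in[x,x']$. The origin lies on $[y,\Phi_T(y)]$, and $\Phi_T(x)=x$. Therefore
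\[
\rho\le|y|\le|\Phi_T(y)-y|\le|\Phi_T(y)-\Phi_T(x)|+|x-y|\le(K+1)(\rho'-\rho+1).
\]
Thus $\rho'-\rho\ge\rho/(K+1)-1\ge\rho/(2(K+1))$.
\end{proof}

The planar example puts so many twists into a compact annulus that its image would have to be unbounded.

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
In polar coordinates, with $\vartheta\in[-\pi,\pi]$, consider
\[
\dot r=0,\qquad \dot\vartheta=\lambda(r)\big(|\vartheta|+c(r)\big).
\]
Here $\lambda\ge0$ is smooth, vanishes on $[0,1]$, and equals $2\log(2N)$ on $[2N,2N+1]$ for each integer $N\ge1$. To define $c$, consider the consecutive intervals
\[
I_{N,k}=[2N+1-2^{1-k},\,2N+1-2^{-k}],\qquad k\ge1.
\]
Divide $I_{N,k}$ into $N^k$ cells of length $(2N)^{-k}$. On each cell let $c$ be the symmetric tent function of height $\pi/((2N)^k-1)$, and put $c=0$ elsewhere. The slopes are at most $4\pi$ in absolute value, so the vector field is locally Lipschitz. It preserves the circles about $0$, and is therefore complete.

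A circle with $r\in[2N,2N+1]$ and $c(r)>0$ is an orbit of period
\[
\int_{-\pi}^{\pi}\frac{d\vartheta}{\lambda(r)(|\vartheta|+c(r))}=\frac{\log(1+\pi/c(r))}{\log(2N)} .
\]
So each cell of $I_{N,k}$ contains orbits of every period in $[k,\infty)$.

Suppose that $\phi^h_\tau$ is $L$-coarsely Lipschitz. After a translation, $h(0)=0$. Let $\rho(r)$ be the distance from $0$ to the image of the circle of radius $r$. This function is finite and increasing, and it tends to infinity. Put
\[
T_k=\lceil2k/\tau\rceil\,\tau,\qquad K_k=(2L)^{\lceil2k/\tau\rceil},\qquad C=4(2L)^{\lceil2/\tau\rceil}.
\]
Then $\phi^h_{T_k}$ is $K_k$-coarsely Lipschitz and $2(K_k+1)\le C^k$. Each cell of $I_{N,k}$ contains orbits of periods $T_k$ and $T_k/2$. By Lemma \ref{lem:twist}, if $\rho\ge C^k$ at the left end of such a cell, then $\rho$ grows across the cell by a factor of at least $1+C^{-k}$.

Choose $N\ge C^2$ with $\rho(2N)\ge C$. If $\rho\ge C^k$ at the left end of $I_{N,k}$, then $\rho$ grows across $I_{N,k}$ by a factor of at least
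\[
(1+C^{-k})^{N^k}\ge(N/C)^k\ge C.
\]
By induction, $\rho(2N+1)\ge C^k$ for all $k$, which is impossible.
\end{proof}

\subsection{Dimension three and higher}
Finitely many nested orbits in the plane can be moved to widely separated scales. We shall see that linking prevents this. The following lemma turns linking into metric information. Homology is taken with coefficients in $\Z/2$.

\begin{lemma}\label{lem:cone}
Let $F$ be a closed manifold and $Y\subset\R^n$. Let $e:\T\times F\to\R^n\setminus Y$ be a continuous map sending the fundamental class to a nonzero class. Then the convex hull of $e(\T\times\{v\})$ meets $Y$ for some $v\in F$.
\end{lemma}

\begin{proof}
Use polar coordinates $(s,a)$ on the closed unit disc $\mathbb D$. If no convex hull met $Y$, the formula $s\,e(a,v)+(1-s)\,e(0,v)$ would extend $e$ to a map $\mathbb D\times F\to\R^n\setminus Y$. The fundamental class would then be sent to zero.
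\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
\emph{Step 1: linked hypersurfaces.} In the half-space $\mathbb H=\R^2\times(0,\infty)$ consider the solid torus parametrized by
\[
\big((3+r\cos b)\cos a,\ (3+r\cos b)\sin a,\ 3+r\sin b\big),\qquad0\le r\le2,\quad a,b\in\T .
\]
The map $((p,w),\sigma)\mapsto(p,w\sigma)$ identifies $\mathbb H\times S^{n-3}$ with an open subset of $\R^2\times\R^{n-2}=\R^n$. For $n=3$ the sphere consists of two points. We thus obtain coordinates $(r,a,b,\sigma)$. Translate so that the origin of $\R^n$ is a point with $r=0$.

Let $W=\{1\le r\le2\}$, a compact set not containing $0$. For $1\le r\le2$, let $M_r\cong\T^2\times S^{n-3}$ be the corresponding level set. It is the disjoint union of the circles on which $b-a$ and $\sigma$ are constant, which we call \emph{fibers}. Let $Z_r=M_r\cap\{b=a\}\cong\T\times S^{n-3}$. Both $M_r$ and $Z_r$ are products of $\T$ with a closed manifold, with the fibers as circle factors. They have the following properties.
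\begin{itemize}
\item[(P1)] $M_r$ is not null-homologous in $\R^n\setminus\{0\}$.
\item[(P2)] If $r<r''<r'$, every path from $M_r$ to $M_{r'}$ meets $M_{r''}$.
\item[(P3)] If $\Gamma$ is a fiber of $M_r$ and $r'\ne r$, then $Z_{r'}$ is not null-homologous in $\R^n\setminus\Gamma$.
\end{itemize}
The first two hold because the $M_r$ bound strictly nested compact domains that contain $0$ in their interiors.

For (P3), write $\Gamma=G\times\{\sigma\}$ and $Z_{r'}=G'\times S^{n-3}$, where $G,G'$ are closed curves in $\mathbb H$. The inner of these two curves is homotopic to the core circle $r=0$ in the complement of the outer one. The outer one crosses the flat disc spanned by the core exactly once, transversally, at $b=\pi$. So $G$ and $G'$ have odd linking number. Choose a compact surface $S\subset\mathbb H$ bounded by $G$ and transverse to $G'$. Then $S\times\{\sigma\}$ is bounded by $\Gamma$ and meets $Z_{r'}$ transversally in an odd number of points. Thus $\Gamma$ and $Z_{r'}$ have odd linking number, which proves (P3).

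\emph{Step 2: the vector field.} On $W$ the Euclidean volume is $J\,dr\,da\,db\,d\sigma$ with $J$ smooth and positive. For any smooth function $\chi$, the field $\chi(r)J^{-1}(\partial_a+\partial_b)$ is divergence-free, and its nonconstant orbits are fibers.

For each integer $N\ge1$ choose $N$ levels $1<r_1<\dots<r_N<2$ and a smooth function $\chi_N\ge0$ with compact support in $(1,2)$. We require that $\chi_N$ vanish somewhere between any two consecutive levels. We also take each $\chi_N(r_j)$ so large that the orbits of
\[
X_N=\chi_N(r)J^{-1}(\partial_a+\partial_b)
\]
on $M_{r_j}$ have period at most $1/N$. Extend $X_N$ by zero. Fix $\Lambda>1$ such that the sets $\Lambda^NW$ are pairwise disjoint, and put
\[
f(x)=\sum_{N\ge1}\Lambda^NX_N(\Lambda^{-N}x).
\]
The sum is locally finite and the dilations preserve periods. Hence $f$ is smooth and divergence-free, and every trajectory is periodic or constant.

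\emph{Step 3: an interval of sampling times.} Fix $h$, and suppose that $\phi^h_\tau$ is coarsely Lipschitz for a set of $\tau>0$ of positive measure. This set is the union, over the integers $K\ge1$, of the relatively closed sets
\[
P_K=\{\tau>0:\phi^h_\tau\text{ is $K$-coarsely Lipschitz}\}.
\]
Some $P_K$ has positive measure, so $P_K+P_K$ contains an open interval $I$ by Steinhaus' theorem. With $L=4K^2$, the map $\phi^h_t$ is $L$-coarsely Lipschitz for all $t\in I$.

Let $N$ be so large that $1/N$ is less than the length of $I$. From now on we work in the coordinates $h$. Write $M^j=h(\Lambda^NM_{r_j})$ and $Z^j=h(\Lambda^NZ_{r_j})$. Properties (P1)--(P3) are topological, so they persist with $h(0)$ in place of $0$. For $x\in M^1\cup\dots\cup M^N$, let $D(x)$ be the diameter of the orbit of $x$ under $\phi^h$. We claim that
\begin{equation}\label{wall}
D(x)\le2L(|x-y|+1)\qquad\text{if }x\in M^i,\ y\in M^j,\ i\ne j.
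\end{equation}
Indeed, by (P2) and the choice of $\chi_N$, the segment $[x,y]$ contains an equilibrium $z$. For $t\in I$ we have $|\phi^h_t(x)-z|\le L(|x-y|+1)$, and these times cover the whole orbit of $x$.

\emph{Step 4: counting orbits.} The function $D(\cdot)$ is continuous on the compact set $M^1\cup\dots\cup M^N$. Let its maximum $D_*$ be attained on the orbit $\Gamma\subset M^i$. By (P1) and Lemma \ref{lem:cone}, the point $h(0)$ lies in the convex hull of an orbit in $M^1$. A set and its convex hull have the same diameter, so
\[
D_*\ge\operatorname{dist}\big(h(0),h(\Lambda^NW)\big).
\]
The right-hand side tends to infinity with $N$, because $h$ is proper. We may therefore assume $D_*\ge12L^2$.

Let $j\ne i$. By (P3) and Lemma \ref{lem:cone}, some orbit in $Z^j$ has a point $x_j\in\Gamma$ in its convex hull. Choose $y_j$ on that orbit. Then
\[
|x_j-y_j|\le D(y_j)\le D_* .
\]
In particular, all the $y_j$ lie in a ball of radius $2D_*$ centered at a fixed point of $\Gamma$. For $k\notin\{i,j\}$, apply \eqref{wall} first to $(x_j,y_j)$ and then to $(y_j,y_k)$:
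\[
D_*\le2L\big(D(y_j)+1\big)\le4L^2|y_j-y_k|+6L^2 .
\]
Hence $|y_j-y_k|\ge D_*/(8L^2)$. The $N-1$ open balls of radius $D_*/(16L^2)$ about the $y_j$ are disjoint, and comparing volumes gives
\[
N-1\le(32L^2+1)^n .
\]
Since $L$ does not depend on $N$, this is false for large $N$.
\end{proof}

\section{Scalar Systems and One Additional State}
The hypersurfaces in the last proof were forced to be large because they enclose the origin. With one more dimension available, the whole state space can be placed in a thin cusp.

\begin{theorem}\label{thm:lift}
Let $\Sigma$ be a complete control system on $\R^n$.
\begin{itemize}
\item[(i)] If $n=1$, then $\Sigma$ is $\delta$-FC in some smooth coordinates.
\item[(ii)] Let $\chi:\R\to[0,1]$ be smooth, with $\chi(0)=1$ and $\chi(z)=0$ for $|z|\ge1$. Then the system
\[
\dot x=\chi(z)f(x,u),\qquad\dot z=0,
\]
which restricts to $\Sigma$ on $\{z=0\}$, is $\delta$-FC in some smooth coordinates on $\R^{n+1}$.
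\end{itemize}
\end{theorem}

Part (i) is a counterpart for control systems of the result of \cite{SW} on the line.

\begin{proof}
Since reachable sets are bounded in both time directions, there are radii $0<r_1<r_2<\cdots\to\infty$ such that no trajectory segment of duration at most one meets both $\{|x|\le r_j\}$ and $\{|x|\ge r_{j+1}\}$. Choose a smooth function $w_0$ on $[0,\infty)$ with $w_0'>0$, $w_0(r)=r$ near $0$, and $w_0(r_j)=\sqrt j$. A segment of duration at most one that starts in $\{r_j\le|x|\le r_{j+1}\}$ stays in $\{r_{j-1}<|x|<r_{j+2}\}$. Hence, uniformly in $\upsilon$ and $t\in[0,1]$,
\begin{equation}\label{slow}
|\xi_{x\upsilon}(t)|\to\infty\quad\text{and}\quad w_0(|\xi_{x\upsilon}(t)|)-w_0(|x|)\to0\qquad\text{as }|x|\to\infty .
\end{equation}
In both parts we find coordinates in which the displacement up to time one tends to zero at infinity, uniformly in the input. Lemma \ref{lem:suf} then applies with $L=1$.

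For (i), take $h(x)=\operatorname{sgn}(x)\,w_0(|x|)$ and use \eqref{slow}.

For (ii), let $w$ be a smooth function on $\R^n$ equal to $w_0(|x|)$ for $|x|\ge r_1$. Choose a smooth function $\mu:\R\to(0,\infty)$ such that $\mu(s)\max\{|x|:w(x)\le s+1\}\to0$ as $s\to\infty$. Put
\[
H(x,z)=\big(\mu(z+w(x))\,x,\ z+w(x)\big).
\]
This is a shear followed by a scaling of the first $n$ coordinates, so it is a smooth diffeomorphism. Points with $|z|\ge1$ do not move. For $|z|\le1$, the component $x$ follows a trajectory of $\Sigma$ slowed down by the factor $\chi(z)$. In particular the extended system is complete. As $|x|\to\infty$ with $|z|\le1$, the change of the last coordinate of $H$ up to time one tends to zero by \eqref{slow}. The first $n$ coordinates themselves tend to zero along the whole segment, by \eqref{slow} and the choice of $\mu$.
\end{proof}

\begin{remark}
The formula $\mathbf d(x,x')=|H(x,0)-H(x',0)|$ defines a complete metric on $\R^n$ inducing the usual topology, and $\Sigma$ satisfies the $\delta$-FC inequality for $\mathbf d$. If arbitrary metrics are allowed, as in \cite{ZT,ZWM}, then every complete system is $\delta$-FC. By Theorem \ref{thm:main}, the metric cannot always be chosen isometric to Euclidean $\R^n$.
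\end{remark}

\begin{remark}
Forward completeness is not enough in Theorem \ref{thm:lift}. For $\dot x=-ux^3$ with $u\in[0,1]$, the input $0$ fixes every point, while the input $1$ sends every point into $[-1,1]$ in unit time. This contradicts \eqref{affine} in any coordinates, with or without the additional state.
\end{remark}

\section{Example: Hardening Springs}\label{sec:spring}
Consider the forced oscillator
\begin{equation}\label{spring}
\dot q=p,\qquad\dot p=-g(q)+u,\qquad u\in[-1,1].
\end{equation}
We assume that $g$ is smooth and odd, that $g'(0)>0$, and that for some $\kappa\ge1$
\begin{equation}\label{hard}
0<g(q)\le qg'(q)\le\kappa g(q)\qquad\text{for }q>0 .
\end{equation}
Thus $g(q)/q$ is nondecreasing and $g(q)/q^\kappa$ is nonincreasing for $q>0$.

\begin{theorem}\label{thm:spring}
Under these assumptions the system \eqref{spring} is complete, and the following are equivalent:
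\begin{itemize}
\item[(i)] it is $\delta$-FC in some coordinates;
\item[(ii)] it is $\delta$-FC in some smooth coordinates;
\item[(iii)] $g(q)=O(q\log^2q)$ as $q\to\infty$.
\end{itemize}
It is $\delta$-FC in the coordinates $(q,p)$ if and only if $g(q)=O(q)$.
\end{theorem}

For the Duffing force $g(q)=q+q^3$, no coordinates work. For $g(q)=q\log^\alpha(e+q^2)$ with $\alpha>0$, the physical coordinates fail, and other coordinates succeed exactly when $\alpha\le2$.

\begin{proof}
Let $V(q)=\int_0^qg$. The map $s(q)=\operatorname{sgn}(q)\sqrt{2V(q)}$ is a smooth diffeomorphism of $\R$. Put $k(s)=dq/ds$, which equals $s/g(q)$ for $s\ne0$. Introduce polar coordinates by $(p,s)=(A\cos\psi,A\sin\psi)$. For $A>0$,
\begin{equation}\label{polar}
\dot A=u\cos\psi,\qquad\dot\psi=\frac1{k(A\sin\psi)}-\frac{u\sin\psi}{A}.
\end{equation}
In particular $|\dot A|\le1$, so the system is complete.

For $u=0$, each level $A>0$ is a periodic orbit $\Gamma_A$. Its amplitude $a>0$ is given by $2V(a)=A^2$, and its period is
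\[
T(A)=4\int_0^1\Big(\frac2a\int_\sigma^1g(ar)\,dr\Big)^{-1/2}d\sigma .
\]
By \eqref{hard}, $g(ar)/a$ is nondecreasing in $a$, and $r^\kappa g(a)\le g(ar)\le rg(a)$ for $0\le r\le1$. Hence the frequency $\omega(A)=2\pi/T(A)$ is nondecreasing, and it lies between two positive multiples of $\sqrt{g(a)/a}$. Also, $\log A$ and $\log a$ are comparable for large $a$. So (iii) is equivalent to
\begin{equation}\label{loglaw}
\omega(A)=O(\log A).
\end{equation}
Clearly (ii) implies (i).

\emph{Proof that (i) implies \eqref{loglaw}.} We may assume $h(0)=0$ and $\omega(A)\to\infty$. Let $L$ be as in \eqref{affine}, and let $\rho(A)$ be the distance from $0$ to $h(\Gamma_A)$. This function increases to infinity. For each large integer $j$ choose $A_j$ with $T(A_j)=1/j$. Lemma \ref{lem:twist}, applied to the unforced flow at time one, gives $\rho(A_{j+1})\ge(1+1/(2L+2))\rho(A_j)$ for large $j$. Thus $\rho(A_j)$ grows at least exponentially in $j$.

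The input gives an upper bound. Let $A$ be so large that $T(A)\le1$ and $A^2\ge2V(1)+1$. Start at $(q,p)=(0,A)$ with $u=1$. While $0\le q\le1$ we have $p^2=A^2+2q-2V(q)\ge1$. The trajectory therefore reaches $q=1$ within unit time, at a point $y\in\Gamma_{A'}$ with $A'=\sqrt{A^2+2}$. At that moment the unforced trajectory from $(0,A)$ is at a point $x\in\Gamma_A$, and $|h(x)-h(y)|\le L$ by \eqref{affine}.

Now let $x$ and $y$ evolve with $u=0$. Within unit time the image of the first trajectory passes at distance $\rho(A)$ from $0$. A second use of \eqref{affine} gives
\[
\rho\big(\sqrt{A^2+2}\big)\le\rho(A)+L(L+1).
\]
Hence $\rho(A)=O(A^2)$. Comparing the two bounds gives $j=O(\log A_j)$, and \eqref{loglaw} follows because $\omega$ is monotone.

\emph{Proof that \eqref{loglaw} implies (ii).} We use the classical angle variable
\[
\vartheta(A,\psi)=\omega(A)\,S(A,\psi),\qquad S(A,\psi)=\int_0^\psi k(A\sin\psi')\,d\psi' .
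\]
Here $S(A,2\pi)=T(A)$, so $\vartheta-\psi$ is $2\pi$-periodic in $\psi$. From \eqref{hard} we get $2V\le qg$, and hence, for $q\neq0$,
\[
k^2=\frac{2V}{g^2}\le\frac qg\le\frac1{g'(0)},\qquad\Big|\frac{s\,k'(s)}{k(s)}\Big|=\Big|1-\frac{2Vg'}{g^2}\Big|\le\kappa .
\]
It follows that $|\partial_AS|\le\kappa S/A$ for $0\le\psi\le2\pi$. Therefore
\[
0\le\omega'\le\kappa\omega/A,\qquad|\partial_A\vartheta|\le4\pi\kappa/A,\qquad0<\partial_\psi\vartheta=\omega k\le\omega/\sqrt{g'(0)} .
\]
Together with \eqref{polar} and \eqref{loglaw}, this gives, uniformly in $\psi$ and $u$,
\begin{equation}\label{phase}
\omega'(A)=O(A^{-1}\log A),\qquad\dot\vartheta=\omega(A)+O(A^{-1}\log A).
\end{equation}

Choose $c>0$ with $c\,\omega(A)\le\frac14\log A$ for $A\ge2$. On this range put $R(A)=A^{1/4}e^{c\,\omega(A)}$. Since $R'/R=1/(4A)+c\,\omega'$, we have
\begin{equation}\label{radius}
R\le A^{1/2},\qquad0<R'=O(A^{-1/2}\log A),\qquad0\le R\omega'/R'\le1/c .
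\end{equation}
Extend $R$ smoothly to $[0,\infty)$ with $R'>0$ and $R(A)=A$ near $0$. Let $\zeta(A)\in[0,1]$ be smooth, equal to $0$ near $0$ and to $1$ for $A\ge2$. Identify $\R^2$ with $\mathbb C$ and set
\[
h(q,p)=R(A)\exp\big(i[\zeta\vartheta+(1-\zeta)\psi]\big).
\]
The bracket has positive derivative in $\psi$ and increases by $2\pi$ over one turn. Near the origin $h=p+is(q)$. So $h$ is a smooth diffeomorphism.

For $A\ge2$ the unforced flow becomes $z\mapsto ze^{it\Omega(|z|)}$, where $\Omega(R(A))=\omega(\max\{A,2\})$. By the last bound in \eqref{radius}, this formula defines a map of $\mathbb C$ with Lipschitz constant at most $1+1/c$, for each $t\in[0,1]$.

Finally, compare a forced and an unforced trajectory starting at the same point of $\Gamma_A$, with $A\ge3$. Up to time one their levels differ by at most one. By \eqref{phase}, their angles $\vartheta$ differ by $O(A^{-1}\log A)$. By \eqref{radius}, their images under $h$ differ by $O(A^{-1/2}\log A)$, which tends to zero. Thus \eqref{asym} holds with $L=1+1/c$, and Lemma \ref{lem:suf} gives (ii).

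\emph{The physical coordinates.} If $g(q)=O(q)$, then $g'$ is bounded by \eqref{hard}, and Gronwall's inequality gives $\delta$-FC. Conversely, assume $\delta$-FC with $h=\mathrm{id}$. For $a\ge1$, the unforced trajectory from $(a,0)$ reaches $(0,-A)$ at the bounded time $T(A)/4$. Comparing it with the equilibrium, by boundedly many applications of \eqref{affine}, gives $A=O(a)$. Since $A^2=2V(a)\ge2ag(a)/(\kappa+1)$, we obtain $g(a)=O(a)$.
\end{proof}

\begin{remark}
Without the input, every spring in this class is $\delta$-FC in smooth coordinates: take $R(A)=Ae^{\omega(A)}$ in the construction above, so that $R\omega'/R'\le1$. The obstruction for the Duffing oscillator is thus a conflict between the two terms of \eqref{dfc}. The term $\beta$ requires the size of the orbits to grow exponentially with their frequency. Adding the term $\gamma$ limits that size to linear growth in the energy.
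\end{remark}

\section{Discussion}
For complete systems with a compact input set, $\delta$-FC can always be obtained from a change of coordinates in dimension one, and from an embedding into one more dimension in general. In each dimension $n\ge2$ it restricts the dynamics itself. The obstructions concern bounds that are uniform over the whole state space. They do not affect the finite models that \cite{ZPMT} builds on compact sets, or constructions based on local growth bounds such as \cite{RWR}.

Two questions remain open. Our planar counterexamples are either smooth with an input, or input-free and only locally Lipschitz. We do not know whether every smooth complete vector field on $\R^2$ is $\delta$-FC in some coordinates. We also do not know whether the null set of sampling times in Theorem \ref{thm:main}(ii) can be taken to be empty.

\end{document}
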